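# ELIMINATION OF VARIABLES IN THE LEAST-SQUARES SOLUTION OF LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a system $Ax+By\le b$ is solved for $y$ in the least-squares sense, half the squared norm of the optimal residual is a function of $x\in R^n$. We show that the functions obtained in this way are exactly the differentiable functions that agree, on each of finitely many polyhedra covering $R^n$, with a quadratic polynomial that is nonnegative on all of $R^n$. Each of them is obtained with at most $n+1$ auxiliary variables $y$. Thus any number of auxiliary variables can be replaced by $n+1$, although in general they cannot all be removed. We also show that every nonempty polyhedron in $R^n$ has a description with $n$ auxiliary variables in which the norm of the optimal residual equals the Euclidean distance to the polyhedron. In these results the number of inequalities is finite, but we give no bound for it.

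AMS Subject Classification: 90C20, 65F20, 52B70

Key Words: Linear inequalities, Least squares, Elimination, Error bound, Piecewise linear isometry

## SIGNIFICANCE AND EXPLANATION

Unwanted variables can be removed from a system of linear equations without changing its least-squares error. For inequalities this is false. We show that the obstruction is limited: however many unwanted variables there are, their effect on $n$ retained variables can be reproduced exactly by $n+1$ new ones.

The proof identifies every error function that a system of inequalities can have. In particular, the size of the residual, which normally only estimates the distance to the feasible set, can be made equal to that distance.

## 1. INTRODUCTION

Han [5] studied the minimization of $\frac12\|(Ax-b)_+\|^2$ for a possibly inconsistent system $Ax\le b$, and gave a finite method for it. Here $\|\cdot\|$ is the 2-norm and $(\cdot)_+$ is the componentwise positive part. Later treatments include [2] and [3]. We suppose that only some of the variables are of interest, and consider

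$$\varphi(x):=\min_y\ \tfrac12\|(Ax+By-b)_+\|^2,\qquad x\in R^n. \tag{1.1}$$

We call $\varphi$ the *violation function* of the system $Ax+By\le b$, and the components of $y$ its *auxiliary variables*. Which functions are violation functions, and how many auxiliary variables do they need?

For equations the answer is elementary, since $\min_y\|Ax+By-b\|=\|(I-BB^+)(Ax-b)\|$, where $B^+$ is the pseudo-inverse. One obtains the nonnegative quadratic polynomials, and no auxiliary variable is needed. For inequalities, Fourier–Motzkin elimination preserves the set on which $\varphi$ vanishes, but not the other values of $\varphi$.

We prove that $\varphi$ is a violation function if and only if it is differentiable and is pieced together, over finitely many polyhedra, from quadratic polynomials that are nonnegative on $R^n$. Every such function has the normal form

$$\varphi(x)=\min_{y\in R^r}\ \tfrac12\|y\|^2+\tfrac12\|(Ax+By-b)_+\|^2,\qquad r\le n+1. \tag{1.2}$$

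This is a case of (1.1), because the inequalities $y\le0$ and $-y\le0$ supply the first term.

One consequence concerns the distinction, drawn in Section 5 of [5], between least squares in the range space and least squares in the domain space. For a consistent system, Hoffman's theorem [8] shows that the norm of the residual and the distance to the feasible set agree up to constant factors. We show that with $n$ auxiliary variables the system can be rewritten so that they are equal.

Several related representations are known. Piecewise linear-quadratic functions defined by quadratic programs are treated in [12, Example 11.18] and [1]. Continuous piecewise affine maps are realized as solution maps of parametric programs in [7]. Those programs have constraints that must hold exactly, while in (1.1) every inequality may be violated at a quadratic price. Differentiable exact penalty functions [6, 10] remove constraints, but they use a variable for each constraint and are not in general of the form (1.1). The closest work we know is that of Cui, Chang, Hong and Pang [4]. They express a piecewise linear-quadratic function algebraically through affine functions, their squares and their squared positive parts, but not as a partial minimum of a sum of squared positive parts. We know of no earlier characterization of (1.1).

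Our method comes from the theorem of Zalgaller [13] and Krat [9] that a polyhedral space has a piecewise linear length-preserving map into a Euclidean space of the same dimension. See Minemyer [11] for its history and for embeddings. We need a stronger form of this theorem, and we prove that form in full.

Section 2 gives the necessary conditions and an example. Section 3 contains the geometric construction. The representation theorem is proved in Section 4. Section 5 gives an explicit system for polytopes and some remarks.

## 2. THE PROBLEM

A function $\varphi:R^n\to R$ is *piecewise quadratic* if $R^n$ is a union of finitely many $n$-dimensional polyhedra on each of which $\varphi$ agrees with a polynomial of degree at most two. These polynomials are the *pieces* of $\varphi$. We call $\varphi$ *admissible* if it is differentiable and piecewise quadratic, and every piece is nonnegative on all of $R^n$.

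A nonnegative piece can be written as $\frac12\xi^TH\xi$, where $\xi=(x,1)$ and $H$ is symmetric positive semidefinite. The *rank* of an admissible function is the largest rank of these matrices. It is at most $n+1$.

**THEOREM 2.1** Every violation function is admissible.

PROOF: By Theorems 2.1 and 2.3 of [5], the minimum in (1.1) is attained, and $y$ attains it if and only if $B^T(Ax+By-b)_+=0$. For a set $J$ of row indices, let $X_J$ consist of those $x$ for which there is a $y$ such that $e=Ax+By-b$ satisfies

$$e_i\ge0\ \ (i\in J),\qquad e_i\le0\ \ (i\notin J),\qquad B_J^Te_J=0 .$$

The sets $X_J$ are polyhedra that cover $R^n$, so those of dimension $n$ also cover it. On $X_J$ we have

$$\varphi(x)=\tfrac12\|(I-B_JB_J^+)(A_Jx-b_J)\|^2 .$$

Finally, $\varphi$ is convex. At each point it is touched from above by a differentiable function, obtained by fixing an optimal $y$. Hence it is differentiable. □

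For the converse we will use matrices that are the sum of a Gram matrix of low rank and a positive diagonal matrix. Given $w_1,\dots,w_m\in R^r$ and $\delta_1,\dots,\delta_m>0$, put

$$K_{ij}=w_i^Tw_j\quad(i\ne j),\qquad K_{jj}=\|w_j\|^2+\delta_j^2. \tag{2.1}$$

**LEMMA 2.2** Let $\xi,v_1,\dots,v_m\in R^{n+1}$. Suppose that $a\ge0$ satisfies $(Ka)_j\ge v_j^T\xi$ for all $j$, and $a^TKa=\sum_j a_jv_j^T\xi$. Then

$$\min_{y\in R^r}\ \|y\|^2+\sum_j\delta_j^{-2}(v_j^T\xi-w_j^Ty)_+^2\ =\ a^TKa .$$

PROOF: Put $y=\sum_j a_jw_j$. The hypotheses give $v_j^T\xi-w_j^Ty\le\delta_j^2a_j$, with equality when $a_j>0$. Hence $(v_j^T\xi-w_j^Ty)_+=\delta_j^2a_j$ for all $j$. The gradient of the convex objective therefore vanishes at $y$, and its value there is $\|y\|^2+\sum_j\delta_j^2a_j^2=a^TKa$. □

The following example shows that complete elimination is impossible.

**THEOREM 2.3** Let $P=\{x\in R^2\mid u_j^Tx\le1,\ j=1,\dots,m\}$ be a regular polygon with unit normals $u_j$ and $m\ge5$. Let $\kappa=\cos(2\pi/m)$. Then

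$$\operatorname{dist}(x,P)^2=\min_{y\in R}\ y^2+\frac1{1-\kappa}\sum_j\big(u_j^Tx-1-\sqrt\kappa\,y\big)_+^2 .$$

There are no $A$ and $b$ such that $\operatorname{dist}(x,P)=\|(Ax-b)_+\|$ for all $x$.

PROOF: Let $p$ be the point of $P$ nearest to $x$. Then $x-p=\sum_j a_ju_j$, where $a\ge0$ is supported on the sides containing $p$. Take $v_j=(u_j,-1)$, $w_j=\sqrt\kappa$ and $\delta_j^2=1-\kappa$. Then $K_{ij}\ge u_i^Tu_j$, with equality for equal or adjacent sides. Therefore

$$(Ka)_j\ge u_j^T(x-p)\ge u_j^Tx-1,$$

with equality throughout when $a_j>0$. Also $a^TKa=\|x-p\|^2$, and Lemma 2.2 gives the formula.

The jump of the Hessian of $\|(Ax-b)_+\|^2$ across a given line is the same at all but finitely many points of that line. The Hessian of $\operatorname{dist}(x,P)^2$ jumps across a side of $P$, but not across the extension of that side just beyond a vertex. This proves the second statement. □

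## 3. THE METHOD

A *fan* is a finite collection of pointed polyhedral cones, closed under taking faces, in which any two cones meet in a common face. Its *support* is the union of its cones. It is *simplicial* if each cone has linearly independent generators. A point $g$ of the support then has unique nonnegative coordinates with respect to the generators, positive exactly on those of the smallest cone $\sigma(g)$ containing $g$.

We use the standard fact that finitely many polyhedral cones have a common simplicial subdivision. It is obtained by cutting along their defining hyperplanes and the coordinate hyperplanes, and then triangulating.

A *Euclidean fan* is a simplicial fan with an inner product $\langle\cdot,\cdot\rangle$ on the span of each cone, these inner products agreeing on common faces. We write $|g|$ for the resulting length, which need not be the 2-norm of the surrounding space. A *folding* is a map $z$ from the support into a Euclidean space that is linear on each cone of some subdivision and satisfies $\|z(g)\|=|g|$. It is an isometry on each of those cones.

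If $\rho$ is a face of $\sigma$ and $g\in\sigma$, the *decomposition of $g$ along $\rho$* is $g=u+s$, where $u\in\operatorname{span}\rho$ and $s$ is orthogonal to $\operatorname{span}\rho$ in the inner product of $\sigma$. We put $d_\rho(g)=|s|$.

The idea of folding along the Voronoi cells of a suitable finite set is due to Zalgaller [13] and, in arbitrary dimension, to Krat [9]. The first lemma supplies such a set.

**LEMMA 3.1** The support of a Euclidean fan contains a finite set $N$ of unit vectors with the following property:

(P) For every cone $\sigma$ and every nonzero $g\in\sigma$, the maximum of $\langle g,\cdot\rangle$ over $N\cap\sigma$ is attained, and only at points of $\sigma(g)$.

PROOF: By equivalence of norms there is a $\gamma\in(0,1)$ such that

$$\max(d_\rho,d_{\rho'})\ge\gamma\,d_{\rho\cap\rho'}\quad\text{on }\sigma \tag{3.1}$$

for all faces $\rho,\rho'$ of every cone $\sigma$. We will choose numbers $\varepsilon_0=1$ and $0<\varepsilon_{j+1}<\gamma\varepsilon_j$. Let $N_k$ be the set of unit vectors $c$ such that

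$$d_\rho(c)\ge\varepsilon_{\dim\rho}\quad\text{for every proper face $\rho$ of $\sigma(c)$ with }\dim\rho\le k .$$

This set is compact, because $\sigma(c')\supset\sigma(c)$ for all $c'$ near $c$. The set $N_0$ consists of all unit vectors and has property (P).

Assume that $N_k$ has property (P). We claim that $N_{k+1}$ has it when $\varepsilon_{k+1}$ is small. If not, there are cones $\tau\subset\sigma$ and a sequence of values $\varepsilon_{k+1}\to0$ such that, for the $\nu$-th value, some unit vector $g^\nu$ with $\sigma(g^\nu)=\tau$ has a maximizer $c^\nu\in N_{k+1}\cap\sigma$ outside $\tau$. We may assume that $g^\nu\to\bar g$ and $c^\nu\to\bar c$.

Each fixed point of $N_k$ belongs to $N_{k+1}$ once $\varepsilon_{k+1}$ is small. Hence $\bar c$ maximizes $\langle\bar g,\cdot\rangle$ over $N_k\cap\sigma$, and $\rho:=\sigma(\bar c)\subset\tau$. For large $\nu$ the cone $\rho$ is a proper face of $\sigma(c^\nu)$. Since $d_\rho(c^\nu)\to0$, we must have $\dim\rho\ge k+1$.

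Call a face $\pi$ of $\sigma$ *tight* if either $\dim\pi\le k$ and $d_\pi(\bar c)\le\varepsilon_{\dim\pi}$, or $\dim\pi=k+1$ and $d_\pi(\bar c)=0$. In the second case $\pi=\rho$. Every tight face lies in $\rho$. Otherwise $j=\dim(\pi\cap\rho)<\dim\pi\le k$, and (3.1) gives $d_\pi(\bar c)\ge\gamma\varepsilon_j>\varepsilon_{\dim\pi}$. Any two tight faces are nested. Otherwise, if $j$ is the dimension of their intersection, (3.1) gives $\varepsilon_{j+1}\ge\gamma\varepsilon_j$. Since $\{0\}$ is tight, there is a largest tight face $\pi^*$, and $\pi^*\subset\rho\subset\tau$.

Suppose first that $\pi^*=\tau$. Then $\dim\tau=k+1$, so $N_k\cap\tau\subset N_{k+1}$. By (P) for $N_k$, the point $c^\nu$ also maximizes $\langle g^\nu,\cdot\rangle$ over $N_k\cap\sigma$, and hence lies in $\tau$. This is a contradiction.

Suppose next that $\pi^*\ne\tau$. Fix a large $\nu$ and decompose $c^\nu=u+s$ and $g^\nu=u'+s'$ along $\pi^*$. The vectors $s$ and $s'$ are independent, because $0\ne s'\in\operatorname{span}\tau$ and $s\notin\operatorname{span}\tau$. For small $t>0$ consider the unit vector

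$$c(t)=u+|s|\,\frac{s+ts'}{|s+ts'|}.$$

Its coordinates on $\pi^*$ are positive and its other coordinates are nonnegative, so it lies in $\sigma$. For faces $\pi\subset\pi^*$ we have $d_\pi(c(t))=d_\pi(c^\nu)$. The other faces of $\sigma$ of dimension at most $k+1$ are not tight, so their inequalities hold strictly near $c^\nu$. Thus $c(t)\in N_{k+1}$. But $\langle g^\nu,c(t)\rangle>\langle g^\nu,c^\nu\rangle$, again a contradiction. The claim follows.

Now let $D$ be the dimension of the fan. The part of $N_D$ in the relative interior of any cone is compact. By (P) and compactness there is a $\theta>0$ such that

$$\max_{c\in N_D\cap\tau}\langle g,c\rangle\ \ge\ \theta+\langle g,c'\rangle$$

whenever $\tau\subset\sigma$, $g\in\tau$, $|g|=1$ and $c'\in N_D\cap(\sigma\setminus\tau)$. Choose a finite $\theta/2$-dense subset of each of the compact parts, and let $N$ be their union. □

With all $\delta_j=0$, the next statement would be the Zalgaller–Krat theorem for fans. We need every $\delta_j$ to be positive, because $\delta_j^{-2}$ will be the weight of an inequality.

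**THEOREM 3.2** Let $\Sigma$ be a Euclidean fan of dimension at most $D$. There exist a simplicial subdivision with generators $v_1,\dots,v_m$, vectors $w_j\in R^D$ and numbers $\delta_j>0$ such that

(a) the matrix (2.1) satisfies $K_{ij}=\langle v_i,v_j\rangle$ whenever $v_i$ and $v_j$ lie in a common cone of the subdivision;

(b) if $v_j$ lies in a $k$-dimensional cone of $\Sigma$, then all components of $w_j$ after the $k$-th are zero.

PROOF: We use induction on $D$. The case $D=0$ is trivial. Take $N$ from Lemma 3.1, and for $g$ in a nonzero cone $\sigma$ put

$$\ell(g)=\max_{c\in N\cap\sigma}\langle g,c\rangle .$$

By (P), this does not depend on $\sigma$. The function $\ell$ is convex and piecewise linear on each cone. Its domains of linearity

$$V(\sigma,c)=\{g\in\sigma\mid \ell(g)=\langle g,c\rangle\},\qquad c\in N\cap\sigma,$$

together with their faces therefore form a fan $\mathcal V$ subdividing $\Sigma$. The only point of $N$ in $V(\sigma,c)$ is $c$. Let $\mathcal W$ be the subfan of those cones of $\mathcal V$ that contain no point of $N$.

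Let $F\in\mathcal W$ lie in a nonzero cone $\sigma$. Then $F$ is a face of some $V(\sigma,c)$ and does not contain $c$, so $c\notin\operatorname{span}F$. Consequently $\dim F<\dim\sigma$, and the form $|g|^2-\langle g,c\rangle^2$ is positive definite on $\operatorname{span}F$. There are finitely many cones, so we can choose $\beta>1$ such that

$$|g|_1^2:=|g|^2-\beta^2\ell(g)^2$$

still defines a positive definite form on the span of each cone of $\mathcal W$.

Triangulate $\mathcal W$ and give it the length $|\cdot|_1$. The induction hypothesis yields a subdivision $\mathcal T$ with generators $v_j$, vectors $w_j'\in R^{D-1}$ and numbers $\delta_j>0$.

A cone of $\mathcal V$ containing $c\in N$ is subdivided by joining $c$ to those of its faces that do not contain $c$. These faces belong to $\mathcal W$. Joining $c$ to the cones of $\mathcal T$ inside them, we obtain a simplicial subdivision of $\Sigma$ whose generators are the $v_j$ and the points of $N$. No cone of it contains two points of $N$. Put

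$$w_j=(\beta\ell(v_j),\,w_j'),\qquad w_c=(\beta^{-1},0,\dots,0),\qquad \delta_c^2=1-\beta^{-2}.$$

For generators in a common cone we have

$$K_{cc}=1,\qquad K_{cj}=\ell(v_j)=\langle c,v_j\rangle,\qquad K_{ij}=\beta^2\ell(v_i)\ell(v_j)+\langle v_i,v_j\rangle_1=\langle v_i,v_j\rangle .$$

This proves (a). Statement (b) follows from the induction hypothesis and $\dim F<\dim\sigma$. □

Let $a$ be the coordinate vector of $g$ in this subdivision. By (a), the map

$$z(g)=\Big(\sum_ja_jw_j,\ \delta_1a_1,\dots,\delta_ma_m\Big) \tag{3.2}$$

is an injective folding. It satisfies $z(g)^Tz(g')=a^TKa'$ for all $g$ and $g'$. We now control this product when $g$ and $g'$ lie in different cones. We do so by attaching Euclidean spaces to the fan, which create short paths between its points.

**THEOREM 3.3** Let $\Sigma$ be a Euclidean fan of dimension at most $r$, and let $0<\eta<1$. There is a folding of the form (3.2), with $w_j\in R^r$ and $\delta_j>0$, that has the following property. If $\rho$ is a common face of $\sigma,\tau\in\Sigma$, and $g=u+s\in\sigma$ and $g'=u'+s'\in\tau$ are decomposed along $\rho$, then

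$$z(g)^Tz(g')\ \ge\ \langle u,u'\rangle+(1-\eta)|s||s'| . \tag{3.3}$$

PROOF: Let $Q$ be the support of $\Sigma$. Fix $\rho\in\Sigma$, possibly $\{0\}$, and let $Q_\rho$ be the union of the cones containing $\rho$. The components $s$ of the points of $Q_\rho$ form a Euclidean fan, isomorphic to the quotient fan modulo $\operatorname{span}\rho$. By Theorem 3.2 it has an injective folding $h$ into some $R^M$, and we may take $M\ge2$.

The plane can be folded onto the sector of angles $[0,\pi/k]$ by reflections in the lines at multiples of $\pi/k$. Apply this map in the coordinate planes $(1,2),\dots,(1,M)$ in turn. The composite $F$ is a folding of $R^M$, and the first component of $F(p)$ is at least $\cos^{M-1}(\pi/k)\|p\|$. Put $\theta=\eta/3$ and take $k$ so large that $F(p)^TF(p')\ge(1-\theta)\|p\|\|p'\|$ for all $p,p'$. Then

$$j_\rho(g)=\big(u,\ \sqrt{1-\theta}\,F(h(s)),\ \sqrt\theta\,h(s)\big)$$

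is an injective folding of $Q_\rho$ into the Euclidean space $E_\rho=\operatorname{span}\rho\times R^M\times R^M$. It satisfies (3.3) for this $\rho$, because $(1-\theta)^2-\theta\ge1-\eta$.

For every $\rho$, attach a copy of $E_\rho$ to $Q$ by identifying $g\in Q_\rho$ with $j_\rho(g)$. We check that the result is a Euclidean fan. Subdivide $\Sigma$ so that each $j_\rho$ is linear on each cone in its domain. Cover each $E_\rho$ by a simplicial fan in which the images of these cones are unions of cones. Pull these fans back to the sets $Q_\rho$, and take a simplicial subdivision $\Sigma'$ of $\Sigma$ that refines all the pullbacks.

The image of $\Sigma'$ subdivides $j_\rho(Q_\rho)$. Extend this subdivision to $E_\rho$ by treating the remaining cones in order of increasing dimension, joining an interior ray of each to its subdivided boundary. Every resulting cone not contained in $j_\rho(Q_\rho)$ has a generator outside that set. The identifications therefore give an abstract simplicial complex, which can be realized as a fan of coordinate cones. Its inner products are compatible because the $j_\rho$ are foldings.

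Apply Theorem 3.2 to this enlarged fan, and let $z$ be the folding (3.2). On the convex space $E_\rho$ the map $z$ is continuous and piecewise isometric, so it does not increase distances. Hence

$$\|z(g)-z(g')\|\le\|j_\rho(g)-j_\rho(g')\|\qquad(g,g'\in Q_\rho).$$

Both maps preserve the lengths of $g$ and $g'$, so (3.3) passes from $j_\rho$ to $z$.

Finally, restrict $z$ to $Q$ and discard the generators outside $Q$. Each remaining generator lies in a cone of $\Sigma'$, which has dimension at most $r$. By Theorem 3.2(b), its vector $w_j$ may be regarded as an element of $R^r$. □

## 4. THE REPRESENTATION THEOREM

We first attach a Euclidean fan to an admissible function.

**LEMMA 4.1** Let $\varphi$ be admissible of rank $r$. There exist a Euclidean fan in $R^{n+1}$ of dimension at most $r$, with support $Q$, and a number $\mu>0$ with the following property. For every $\xi=(x,1)$ there is a $g\in Q$ such that $|g|^2=\xi^Tg=2\varphi(x)$ and

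$$|g'|^2\ \ge\ |g|^2+2\xi^T(g'-g)+\mu\|g'-g\|^2\qquad\text{for all }g'\in Q. \tag{4.1}$$

PROOF: Let $\varphi(x)=\frac12\xi^TH_i\xi$ on the $n$-dimensional polyhedron $X_i$, for $i=1,\dots,q$. Let $C_i$ be the closed cone generated by $X_i\times\{1\}$. These polyhedral cones cover the half-space $\{(x,t)\mid t\ge0\}$.

For $t>0$ the function $\Phi(x,t)=t^2\varphi(x/t)$ is differentiable, and its gradient $\Gamma(\xi)$ equals $H_i\xi$ on $C_i$. Thus $\Gamma$ is continuous and piecewise linear, and hence Lipschitz. So $\Gamma$ and $\Phi(\xi)=\frac12\xi^T\Gamma(\xi)$ extend continuously to $t=0$, with the same formulas on each $C_i$.

Let $L>0$ bound all the norms $\|H_i\|$. Divide the segment from $\xi'$ to $\xi$ into at most $q$ consecutive parts, each lying in one cone. Let $h_k$ be the displacement along the $k$-th part, and $H_{(k)}$ the matrix of its cone. The integral of $1-\lambda$ over a subinterval of $[0,1]$ is at least half the square of the length of that subinterval. Taylor's formula with integral remainder therefore gives

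$$\Phi(\xi)-\Phi(\xi')-\Gamma(\xi')^T(\xi-\xi')\ \ge\ \tfrac12\sum_kh_k^TH_{(k)}h_k\ \ge\ \frac1{2Lq}\Big\|\sum_kH_{(k)}h_k\Big\|^2 .$$

Put $g=\Gamma(\xi)$, $g'=\Gamma(\xi')$ and $\mu=1/(Lq)$. The last sum is $g-g'$. Using $2\Phi(\xi)=\xi^Tg$ and $2\Phi(\xi')=\xi'^Tg'$, we obtain

$$2\Phi(\xi')\ \ge\ 2\Phi(\xi)+2\xi^T(g'-g)+\mu\|g'-g\|^2 . \tag{4.2}$$

If $g=g'$, then (4.2) and symmetry give $\Phi(\xi)=\Phi(\xi')$. We may therefore define $|\Gamma(\xi)|^2=2\Phi(\xi)$ on $Q=\bigcup_iH_iC_i$. On the cone $H_iC_i$, which has dimension at most $r$, this is the form $g^TH_i^+g$. It is positive definite on the range of $H_i$. A common simplicial subdivision of these cones is thus a Euclidean fan, and (4.2) gives (4.1). □

We next show that (3.3) yields the inequalities required by Lemma 2.2.

**LEMMA 4.2** Let $\Sigma$ be a Euclidean fan in $R^d$ with support $Q$, and let $\mu>0$. If $\eta$ is small enough, the folding of Theorem 3.3 satisfies

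$$z(g)^Tz(g')\ge\xi^Tg'\qquad\text{for all }g'\in Q$$

whenever $g\in Q$ and $\xi\in R^d$ satisfy (4.1).

PROOF: Let $e_i$ denote the generators of $\Sigma$. Choose $C\ge1$ such that

(i) $C^{-1}|h|\le\max_i|h_i|\le C|h|$ for every $h=\sum h_ie_i$ in the span of a cone;

(ii) $\|g-g''\|\ge a_i/C$ whenever $g\in Q$ has coordinates $a$, $g''$ lies in a cone $\tau$, and $e_i\notin\tau$.

For (ii), note that any two cones $\sigma,\tau$ of a fan admit a linear function that is nonpositive on $\tau$, zero on $\sigma\cap\tau$, and positive on the other generators of $\sigma$. Put $\Lambda=2C^2$ and take $\eta\le\mu/(2C^4\Lambda^{2d})$.

Let $g$ and $\xi$ satisfy (4.1), let $\sigma=\sigma(g)$, and let $g'\in\tau$. Applying (4.1) at $g\pm th$ for small $t$ gives

$$\xi^Th=\langle g,h\rangle\qquad(h\in\operatorname{span}\sigma). \tag{4.3}$$

If $\sigma\subset\tau$, then (4.1) at $g+tg'$, with $t\downarrow0$, gives $\xi^Tg'\le\langle g,g'\rangle$. In this case (3.3) with $\rho=\sigma$ completes the proof.

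Otherwise $\alpha=\max\{a_i\mid e_i\notin\tau\}$ is positive. At most $d$ coordinates of $g$ are nonzero. Hence there is a number $t=\Lambda^k\alpha$, with $0\le k\le d$, such that no $a_i$ lies in $(t,\Lambda t]$. Let $\rho$ be generated by the $e_i$ with $a_i>\Lambda t$. It is a common face of $\sigma$ and $\tau$. Decompose $g=u+s$ and $g'=u'+s'$ along $\rho$. The coordinates of $g$ outside $\rho$ are at most $t$, so $0<|s|\le Ct$.

By (4.3), $\xi^Tu'=\langle u,u'\rangle$. In view of (3.3) it remains to show that

$$\xi^Ts'\le(1-\eta)|s||s'| . \tag{4.4}$$

We may assume $s'\ne0$. Put $\lambda=|s|/|s'|$ and

$$g''=u+\lambda s'=g-s+\lambda s' .$$

This vector lies in $\operatorname{span}\tau$, and its coordinates outside $\rho$ are nonnegative. By (i), its coordinates on $\rho$ exceed $\Lambda t-2C|s|\ge0$. Hence $g''\in\tau$. Moreover $|g''|=|g|$, and by (ii),

$$\|g''-g\|\ \ge\ \alpha/C\ \ge\ |s|/(C^2\Lambda^d).$$

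Now (4.1) at $g''$ gives $0\ge2\xi^T(\lambda s'-s)+2\eta|s|^2$. Since $\xi^Ts=|s|^2$ by (4.3), this is (4.4). □

We can now prove the main result.

**THEOREM 4.3** For a function $\varphi:R^n\to R$ the following are equivalent:

(a) $\varphi$ is the violation function of a finite system of linear inequalities;

(b) $\varphi$ is differentiable and piecewise quadratic, and each piece is nonnegative on $R^n$;

(c) $\varphi$ has the form (1.2).

In (c), $r$ may be taken to be the rank of $\varphi$.

PROOF: We have noted that (c) implies (a), and (a) implies (b) by Theorem 2.1.

Assume (b). Take the fan of Lemma 4.1 and a folding (3.2) of it, with $w_j\in R^r$, that satisfies Lemma 4.2. Given $\xi=(x,1)$, let $g$ be as in Lemma 4.1, and write $g=\sum_ja_jv_j$ in the coordinates of the subdivision. Then

$$(Ka)_j=z(g)^Tz(v_j)\ge v_j^T\xi,\qquad a^TKa=|g|^2=\xi^Tg=\sum_ja_jv_j^T\xi .$$

Since $|g|^2=2\varphi(x)$, Lemma 2.2 gives

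$$2\varphi(x)=\min_{y\in R^r}\ \|y\|^2+\sum_j\delta_j^{-2}(v_j^T\xi-w_j^Ty)_+^2 .$$

The data $v_j,w_j,\delta_j$ do not depend on $x$, so this is (1.2). □

**COROLLARY 4.4** Every system $Ax+By\le b$ with $x\in R^n$ has the same violation function as a system with at most $n+1$ auxiliary variables. If $b=0$, then $n$ auxiliary variables suffice.

PROOF: Apply Theorem 4.3. If $b=0$, the pieces found in Theorem 2.1 are quadratic forms in $x$, so the rank is at most $n$. □

**COROLLARY 4.5** For every nonempty polyhedron $P\subset R^n$ there exist $A$, $B$ and $b$ such that

$$\operatorname{dist}(x,P)=\min_{y\in R^n}\|(Ax+By-b)_+\|\qquad\text{for all }x\in R^n .$$

PROOF: The function $\frac12\operatorname{dist}(x,P)^2$ is differentiable because $P$ is closed and convex. For a face $F$ of $P$, let $N_F$ be the normal cone at its relative interior points. The polyhedra $F+N_F$ cover $R^n$. On $F+N_F$ the function is half the squared distance to the affine hull of $F$, which is a sum of at most $n$ squares of affine functions. So the function is admissible of rank at most $n$. □

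## 5. REMARKS AND AN EXPLICIT SYSTEM

The condition in Theorem 4.3 can be checked piece by piece. Every differentiable, strongly convex, piecewise quadratic function satisfies it after a large enough constant is added. Han's method, applied to the resulting system, then minimizes the function in finitely many steps. Huber's function has nonconstant affine pieces, so it is not a violation function, whatever constant is added.

The proof of Theorem 4.3 uses compactness and gives no estimate for the number of inequalities. For the distance to a polytope given by its vertices, a small explicit system exists if more auxiliary variables are allowed. The last step below is the device behind differentiable exact penalties for quadratic programs [6, 10].

**THEOREM 5.1** Let $P$ be the convex hull of $p_1,\dots,p_s\in R^n$, where $s\ge2$. Then $\frac12\operatorname{dist}(x,P)^2$ is the violation function of a system with $2n+4(s-1)$ inequalities and $2(s-1)$ auxiliary variables.

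PROOF: Let $w=(g,t_2,\dots,t_s)$ with $g\in R^n$, and put $t_1=p_1^Tg$. Write the $2(s-1)$ inequalities $t_i\ge t_{i-1}$ and $t_i\ge p_i^Tg$, for $i=2,\dots,s$, as $Gw\ge0$. Define a symmetric matrix $S$ and an affine map $c(x)$ by

$$w^TSw=\|g\|^2+\varepsilon\sum_{i=2}^s(t_i-t_{i-1})(t_i-p_i^Tg),\qquad c(x)^Tw=x^Tg-t_s .$$

For $g=0$ the sum equals $\frac12t_s^2+\frac12\sum_i(t_i-t_{i-1})^2$. Hence $S$ is positive definite for small $\varepsilon>0$.

If $Gw\ge0$, then $w^TSw\ge\|g\|^2$ and $t_s\ge\max_ip_i^Tg$. Both are equalities when $t_i=\max_{k\le i}p_k^Tg$. Therefore

$$\max_{Gw\ge0}\Big\{c(x)^Tw-\tfrac12w^TSw\Big\}=\max_g\Big\{x^Tg-\max_ip_i^Tg-\tfrac12\|g\|^2\Big\}=\tfrac12\operatorname{dist}(x,P)^2. \tag{5.1}$$

Scale $G$ by a positive factor so that $M=S-G^TG$ is positive definite. Consider the system

$$M^{-1/2}(c(x)+G^Ty)=0,\qquad -y\le0,$$

with each equation written as two inequalities. Let $w$ attain the maximum in (5.1), with multiplier $\lambda\ge0$, so that $c(x)+G^T\lambda=Sw$ and $\lambda^TGw=0$.

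For $y=\lambda-Gw$ we have $(-y)_+=Gw$ and $c(x)+G^Ty=Mw$. The normal equation $GM^{-1}(c(x)+G^Ty)-(-y)_+=0$ follows, so $y$ is a least-squares solution. The violation is

$$\tfrac12w^TMw+\tfrac12\|Gw\|^2=\tfrac12w^TSw .$$

This equals (5.1), because $c(x)^Tw=w^TSw$. □

Two questions remain open. We do not know whether $n+1$ is the best bound in Corollary 4.4; Theorem 2.3 shows only that auxiliary variables cannot always be avoided. We also do not know whether the distance to a polyhedron given by $m$ inequalities with arbitrary real coefficients can always be realized by a system of size polynomial in $m$ and $n$.
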